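\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\rats}{{\mathbb Q}}
\newcommand{\nonneg}{{[0,\infty)}}
\newcommand{\two}{{\{0,1\}}}
\newcommand{\strs}{{\two^*}}
\newcommand{\prefeq}{\sqsubseteq}
\newcommand{\pref}{\sqsubset}
\newcommand{\success}[1]{{S^{\infty}[{#1}]}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\map}[3]{{{#1}\colon{#2}\rightarrow {#3}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}{\noindent{\bf Proof.}}{\hfill $\Box$\par\medskip}

\title{A short proof that gales and supergales define the same
constructive dimension for computable measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Fenner proved that, for a well-balanced computable probability measure
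$\nu$ and a computable $s'>s$, any constructive $\nu$-$s$-supergale can
be replaced by a constructive $\nu$-$s'$-gale without shrinking its
success set.  We prove this with a single sum, which yields a gale that
is at least as large as the supergale at every string.  A variant of the
sum works for all computable probability measures, so the balance
condition can be dropped.
\end{abstract}

\section{Introduction}

Schnorr \cite{Schnorr} characterized Martin-L\"of randomness by lower
semicomputable betting strategies, and his characterization works
whether or not a strategy may throw money away.  Lutz \cite{Lutz}
defined constructive Hausdorff dimension using strategies that may do so
(supergales), and asked whether those that may not (gales) would serve
as well.  The obvious repair, putting the discarded money back, is not
available: the amount discarded is a difference of lower semicomputable
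quantities, and need not be lower semicomputable.

Hitchcock \cite{Hitchcock} answered the question affirmatively for the
uniform measure.  Independently, Fenner \cite{Fenner} did so for all
well-balanced computable measures.  These are the simplest earlier
proofs we know.  Both pass from the supergale $d$ to sets of strings on
which $d$ is large, and then rebuild a gale from the sets.  Fenner
attaches a function to each set $\{w \mid d(w)>2^i\}$, shows that it is
a gale by splitting the set into prefix sets, and takes a weighted sum
over $i$.  Hitchcock divides $\{w \mid d(w)>1\}$ by length, defines a
gale by cases for each length, and introduces an intermediate exponent
to make a weighted sum of these gales succeed.

We show that the passage through sets is unnecessary.  For each string
$u$ we put the mass $\nu(u)^{s'}d(u)$ on the one sequence $u000\cdots$,
and we read the gale off the resulting measure
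(Theorem~\ref{thm:main}).  There are no thresholds, prefix sets, cases,
or auxiliary exponents.  Success needs no separate argument either,
because $d(w)$ is one of the terms in the value of the gale at $w$.

The ingredients are old.  Our one estimate, a bound at each length
followed by a geometric series, is the one used in
\cite{Fenner,Hitchcock}.  Adding up one elementary strategy per string
goes back at least to \cite{Schnorr}, and padding with zeros is a
folklore way to turn weights on strings into a measure on sequences.
The simplification comes from applying these directly to the values of
$d$.

The same approach answers two questions from the earlier papers.
Corollary~\ref{cor:optimal} answers Hitchcock's question about
multiplicatively optimal gales for the uniform measure.
Section~\ref{sec:general}, which is not needed for the main proof,
answers Fenner's question about eliminating the balance condition.

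\section{Preliminaries}

Our notation is that of \cite{Fenner,Lutz}.  The finite binary strings
form the set $\strs$, with empty string $\lambda$, and the infinite
binary sequences form the set $\seqs$.  The length of $w$ is $|w|$.  The
symbols $\prefeq$ and $\pref$ denote the prefix and proper prefix
relations, and $u0^\infty\in\seqs$ is the string $u$ followed by
infinitely many zeros.

A real-valued function $f$ on $\strs$ is \emph{computable} if an
algorithm approximates $f(w)$ to any requested precision.  It is
\emph{lower semicomputable}, or \emph{constructive}, if the relation
$q<f(w)$, for $q\in\rats$, is computably enumerable (c.e.).  Products of
nonnegative constructive functions are constructive.  So are convergent
sums of uniformly constructive nonnegative terms over uniformly c.e.\
index sets, since such a sum is the supremum of its finite partial sums.

A \emph{probability measure} on $\seqs$ is given by a function
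$\map{\nu}{\strs}{\nonneg}$ with $\nu(\lambda)=1$ and
$\nu(w)=\nu(w0)+\nu(w1)$ for each $w$.  The uniform measure is
$\mu(w)=2^{-|w|}$.  For real $s\geq 0$, we call
$\map{d}{\strs}{\nonneg}$ a \emph{$\nu$-$s$-supergale} if
\begin{equation}\label{eqn:supergale}
\nu(w)^s d(w) \geq \nu(w0)^s d(w0) + \nu(w1)^s d(w1)
\end{equation}
for each $w$ (with $0^0=1$), and a \emph{$\nu$-$s$-gale} if equality
always holds.  The \emph{success set} $\success{d}$ consists of the
sequences on whose prefixes $d$ is unbounded.

\begin{definition}\label{def:dimension}
The \emph{constructive $\nu$-dimension} $\dim_\nu(X)$ of
$X\subseteq\seqs$ is the infimum of those $s\geq 0$ for which some
constructive $\nu$-$s$-supergale $d$ has $X\subseteq\success{d}$.
\end{definition}

\section{Main Result}

The hypothesis of Fenner's theorem is the following.

\begin{definition}[Fenner \cite{Fenner}]\label{def:balanced}
A computable probability measure $\nu$ is \emph{well-balanced} if, for
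some $C>0$ and $\alpha\in(0,1)$, every string $w$ satisfies
$0<\nu(w)\leq C\alpha^{|w|}$.
\end{definition}

The next statement is the main theorem of \cite{Fenner}, with the added
conclusion $d'\geq d$.  As there, $s$ need not be computable.

\begin{theorem}\label{thm:main}
Suppose that $\nu$ is a well-balanced computable probability measure,
that $0\leq s<s'$ with $s'$ computable, and that $d$ is a constructive
$\nu$-$s$-supergale.  Then some constructive $\nu$-$s'$-gale $d'$
satisfies $d'(w)\geq d(w)$ for all $w$.  In particular,
$\success{d}\subseteq\success{d'}$.
\end{theorem}

\begin{myproof}
Define
\begin{equation}\label{eqn:main}
d'(w) = \frac{1}{\nu(w)^{s'}}
\sum_{u\in\strs\;\colon\; w\pref u0^\infty} \nu(u)^{s'} d(u).
\end{equation}
By (\ref{eqn:supergale}), the quantity $\sum_{|u|=n}\nu(u)^s d(u)$ does
not increase with $n$, so it is at most $d(\lambda)$.  With $C$ and
$\alpha$ as in Definition~\ref{def:balanced}, this gives
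\[ \sum_{u\in\strs}\nu(u)^{s'}d(u) \;\leq\;
d(\lambda)\sum_{n=0}^{\infty}(C\alpha^n)^{s'-s} \;<\; \infty, \]
and so $d'$ is finite.

A sequence extending $w$ extends exactly one of $w0$ and $w1$.  The sum
in (\ref{eqn:main}) for $w$ therefore splits into the sums for $w0$ and
$w1$, which says that $d'$ is a $\nu$-$s'$-gale.  It is constructive
because $d$ is constructive, $\nu^{s'}$ is positive and computable, and
the relation $w\pref u0^\infty$ is decidable.  Finally, the term $u=w$
gives $d'(w)\geq d(w)$.
\end{myproof}

\noindent{\bf Remark.}  Since $d'\geq d$, the gale also tends to
infinity along every sequence along which $d$ does.  Thus it preserves
strong success in the sense of Athreya, Hitchcock, Lutz, and Mayordomo
\cite{AHLM}.

\begin{corollary}[Fenner \cite{Fenner}; Hitchcock \cite{Hitchcock} for
$\nu=\mu$]\label{cor:dimension}
For well-balanced computable $\nu$, allowing only gales in
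Definition~\ref{def:dimension} leaves $\dim_\nu(X)$ unchanged for every
$X\subseteq\seqs$.
\end{corollary}

\begin{myproof}
Gales are supergales, so the infimum cannot decrease.  If a supergale
witnesses $s$, then by Theorem~\ref{thm:main} a gale witnesses each
rational $s'>s$, so the infimum cannot increase.
\end{myproof}

The next corollary answers the first of the two questions at the end of
\cite{Hitchcock}.

\begin{corollary}\label{cor:optimal}
For computable $0\leq s<s'$, there is one constructive $\mu$-$s'$-gale
$d'$ such that each constructive $\mu$-$s$-supergale $d$ satisfies
$d'\geq cd$ for some constant $c>0$.
\end{corollary}

\begin{myproof}
Lutz \cite[Theorem~3.6]{Lutz} showed that for computable $s\geq 0$ there
is a constructive $\mu$-$s$-supergale that dominates a positive multiple
of each constructive $\mu$-$s$-supergale.  Apply Theorem~\ref{thm:main}
to it.
\end{myproof}

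\section{Arbitrary Computable Measures}\label{sec:general}

Without balance the sum in (\ref{eqn:main}) may diverge, because $\nu$
can stay nearly constant along a long chain of strings.  We remedy this
by weighting each string according to how much $\nu$ drops there, so
that the total telescopes.  We also spread the mass of each string
according to $\nu$, using the standard conditional measures in place of
point masses.  The measure may now have atoms, and it may vanish on some
strings.

\begin{theorem}\label{thm:general}
Suppose that $\nu$ is any computable probability measure, that
$0\leq s<s'$ with $s'$ computable, and that $d$ is a constructive
$\nu$-$s$-supergale.  Then some constructive $\nu$-$s'$-gale $d'$
satisfies $d'(w)\geq d(w)$ for all $w$.
\end{theorem}

\begin{myproof}
Multiplying (\ref{eqn:supergale}) by $\nu(w)^{r-s}$ and using
$\nu(w)\geq\nu(w0),\nu(w1)$ shows that $d$ is a $\nu$-$r$-supergale for
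each $r>s$.  We may therefore assume that $s$ is a positive rational.
Let $\epsilon=s'-s$.  Put $p(\lambda)=2$ and $p(v0)=p(v1)=\nu(v)$ for
each string $v$, and let
\[ m(u)=\nu(u)^s d(u), \qquad a(u)=p(u)^\epsilon-\nu(u)^\epsilon. \]
Then $a$ is nonnegative and computable, $m$ is constructive, and
$m(u)\geq m(u0)+m(u1)$.

When $\nu(u)>0$, let $\nu_u$ be the probability measure $\nu$
conditioned on $u$.  That is, $\nu_u(w)$ equals $\nu(w)/\nu(u)$ if
$u\prefeq w$, equals $1$ if $w\prefeq u$, and equals $0$ otherwise.
Define
\begin{equation}\label{eqn:general}
M(w)=\sum_{u\;\colon\;\nu(u)>0} m(u)\,a(u)\,\nu_u(w).
\end{equation}
To see that this converges, let $L_n=\sum_{|u|=n}m(u)\nu(u)^\epsilon$.
For each $n\geq 0$,
\[ \sum_{|u|=n+1}m(u)a(u)
= \sum_{|v|=n}\bigl(m(v0)+m(v1)\bigr)\nu(v)^\epsilon - L_{n+1}
\leq L_n-L_{n+1}, \]
whence $\sum_u m(u)a(u)\leq m(\lambda)a(\lambda)+L_0<\infty$.  From the
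measures $\nu_u$, the function $M$ inherits two properties:
$M(w)=M(w0)+M(w1)$, and $M(w)=0$ whenever $\nu(w)=0$.  It is also
constructive, since the set of $u$ with $\nu(u)>0$ is c.e.\ and $\nu_u$
is uniformly computable for such $u$.

Next we bound $M(w)$ from below when $\nu(w)>0$.  Let $v$ be the
shortest prefix of $w$ with $\nu(v)\leq 2\nu(w)$.  Then
$p(v)\geq 2\nu(w)$, by minimality if $v\neq\lambda$ and by the choice of
$p(\lambda)$ otherwise.  Each $u$ with $v\prefeq u\prefeq w$ has
$m(u)\geq m(w)$ and $\nu_u(w)\geq 1/2$, and the values $a(u)$ for these
$u$ add up to $p(v)^\epsilon-\nu(w)^\epsilon$.  Keeping only these terms
of (\ref{eqn:general}), we get
\begin{equation}\label{eqn:lower}
M(w)\;\geq\;\frac{m(w)}{2}\bigl(p(v)^\epsilon-\nu(w)^\epsilon\bigr)
\;\geq\; c\,\nu(w)^{s'}d(w),
\qquad\mbox{where } c=\frac{2^\epsilon-1}{2}.
\end{equation}

Now set
\[ d'(w)=\begin{cases}
M(w)/\bigl(c\,\nu(w)^{s'}\bigr) & \mbox{if $\nu(w)>0$,}\\
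d(w) & \mbox{if $\nu(w)=0$.}
\end{cases} \]
In both cases $\nu(w)^{s'}d'(w)=M(w)/c$, so $d'$ is a $\nu$-$s'$-gale.
By (\ref{eqn:lower}) we have $d'\geq d$.  It follows that a rational $q$
is less than $d'(w)$ exactly when
\[ q<d(w) \qquad\mbox{or}\qquad
\bigl(\,\nu(w)>0 \mbox{ and } q\,c\,\nu(w)^{s'}<M(w)\,\bigr). \]
This condition is c.e., so $d'$ is constructive.
\end{myproof}

The proof of Corollary~\ref{cor:dimension}, with
Theorem~\ref{thm:general} in place of Theorem~\ref{thm:main}, now gives
the following.

\begin{corollary}
For every computable probability measure $\nu$ and every
$X\subseteq\seqs$, allowing only gales in Definition~\ref{def:dimension}
leaves $\dim_\nu(X)$ unchanged.
\end{corollary}

The weakly balanced measures proposed at the end of \cite{Fenner} are
computable by definition, so Theorem~\ref{thm:general} also answers the
question asked there about them.

\section{Further Research}

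Both constructions use the gap between $s$ and $s'$, and pointwise
domination can fail without it.  If it held for $\nu=\mu$ and $s=s'=1$,
then the proof of Corollary~\ref{cor:optimal} would give a constructive
martingale (that is, a $\mu$-$1$-gale) dominating a positive multiple of
every constructive martingale.  Downey, Griffiths, and LaForte
\cite{DGL} showed that there is no such martingale.

This does not rule out an inclusion of success sets at the same
exponent.  For computable $0<s<1$, is the success set of every
constructive $\mu$-$s$-supergale contained in that of a constructive
$\mu$-$s$-gale?  This is the second question of \cite{Hitchcock}, and
the arguments here do not decide it.

\end{document}
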